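\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\var}{\mathsf{var}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\sm}[1]{\langle #1\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\dd}{\mathrm d}
\newcommand{\X}{\boldsymbol X}
\newcommand{\Y}{\boldsymbol Y}
\newcommand{\N}{\boldsymbol N}
\newcommand{\M}{\boldsymbol M}
\newcommand{\V}{\boldsymbol V}
\newcommand{\D}{\boldsymbol\Delta}
\renewcommand{\S}{\boldsymbol S}
\newcommand{\s}{\boldsymbol s}
\newcommand{\x}{\boldsymbol x}
\newcommand{\uu}{\boldsymbol u}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Randomly Spread CDMA: Asymptotics of Optimal Detection via the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

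\begin{abstract}
This paper gives a short proof of the Guo--Verd\'u formula for the spectral efficiency of real-valued, randomly spread code-division multiple access (CDMA). The same argument proves their decoupling principle for the individually optimal detector whenever the free energy has a unique minimizer, which is the case for all but countably many loads. The inputs and the signal-to-noise ratios need only finite second moments, and the chips a finite fourth moment. Users are added one at a time. Each newcomer sees a Gaussian channel whose quality is the derivative of the output entropy with respect to the noise variance, and the resulting first-order equation for the entropy is solved explicitly. No interpolation or side channel is needed. Guo and Verd\'u also claimed decoupling for every mismatched posterior mean estimator. As stated, that extension is shown to be false. Its single-user law, averaged over the spreading, and its fixed-point equations are proved under replica symmetry and uniform integrability.
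\end{abstract}

\section{Introduction}

Consider $K$ users who send their symbols along random directions of an $L$-dimensional space, and a receiver that observes the sum in Gaussian noise. Two questions arise when $K$ and $L$ grow in proportion: how much information gets through, and what channel does one user see at the output of a multiuser detector?

Extending the work of Tanaka \cite{Tanaka}, Guo and Verd\'u \cite{GV} answered both with the replica method. Each user sees a scalar Gaussian channel whose signal-to-noise ratio (SNR) is reduced by a factor $\eta$, the multiuser efficiency. This factor solves a fixed-point equation and also determines the spectral efficiency. Since the replica method is not rigorous, these results were stated as claims.

\subsection{Matched or Mismatched?}

The decoupling principle \cite[Claim 1]{GV} allows the detector to postulate any input distribution and noise level. For the matched detector, which uses the true ones, the results are \cite[Claims 2 and 3]{GV}. We prove the matched results for all the input, fading and chip distributions of the real-valued model in \cite{GV}, with none of the replica assumptions.

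We do not prove Claim 1 for every mismatched detector, because it is false: it fails for binary inputs when the postulated noise is much too weak. We do show that, if replica symmetry and uniform integrability are assumed, its single-user law (averaged over the spreading) and its equations are correct for any detector.

\subsection{Interpolation vs.\ Chain Rule}

Early rigorous results on Tanaka's formula are due to Montanari and Tse \cite{MT} and Korada and Macris \cite{KM}. For Gaussian chips, the mutual information was obtained by Reeves and Pfister \cite{RP} under a single-crossing condition, and by Barbier, Dia, Macris and Krzakala \cite{BDMK} using spatial coupling.

The simplest earlier proof known to us is the adaptive interpolation of Barbier and Macris \cite{BM}, in the streamlined form of \cite{GLM,BMMK}. It deforms the channel into a scalar one and derives a sum rule by Gaussian integration by parts. The path is chosen by a differential equation. Overlap concentration is proved on average over a perturbation, which requires a bound on the Jacobian of the flow. Two choices of path then give the two bounds. Unbounded inputs and non-Gaussian chips take further approximation arguments \cite{GLM}. The outcome is the mutual information and the mean-square error; the law of the detector output is a separate question, studied in related settings in \cite{SS,MRS}.

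Here decoupling comes first, and the spectral efficiency follows from it. Let $h(b,t)$ be the limiting output entropy per dimension at load $b$ and noise variance $t$. One second-moment calculation shows that an additional user sees a Gaussian channel with efficiency $2\partial_th$. By the chain rule, that user's mutual information is $\partial_bh$. Thus
\begin{equation}\label{e:pde}
\partial_bh=\Psi(2\partial_th),\qquad h(0,t)=\half\log t,
\end{equation}
where $\Psi$ is the single-user mutual information. Solving \eqref{e:pde} gives both bounds at once. The argument never leaves the original channel model and treats general distributions directly.

Several ideas are borrowed. The chain rule over users appears in \cite{GV} as an interpretation of the replica formula, while \cite{RP} uses the chain rule over measurements and the concentration of the information density. Adding one variable is the cavity method \cite{Talagrand}, and Lemma \ref{l:dec} is a local asymptotic normality statement in the sense of Le Cam. Deducing concentration from differentiability of a free energy is classical \cite{Ellis}. Hamilton--Jacobi equations were brought to inference by Mourrat \cite{Mourrat,DM}, with the strength of an added side channel as the space variable, and Lemma \ref{l:hopf} is an instance of the Hopf and Hopf--Lax formulas. The simplification comes from taking load and noise variance as the variables, and from working with the overlap of the noise instead of that of the symbols.

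Section \ref{s:mod} states the results. Sections \ref{s:ent} and \ref{s:prf} contain the whole proof for the matched detector. Section \ref{s:mis} treats mismatch.

\section{Model and Summary of Results}\label{s:mod}

\subsection{System Model}

The channel is
\begin{equation}\label{e:ch}
\Y=\sum_{k=1}^K\sqrt{\snr_k}\,\uu_kX_k+\sqrt t\,\N=\S\X+\sqrt t\,\N ,
\end{equation}
where $\N$ is standard Gaussian in $\mathbb R^L$ and $\uu_k=L^{-1/2}(S_{1k},\dots,S_{Lk})^{\top}$. The symbols, chips, SNRs and noise are mutually independent, and:
\begin{itemize}
\item the symbols are i.i.d.\ with law $P_X$, mean zero and variance one;
\item the chips are i.i.d.\ with mean zero, variance one and a finite fourth moment;
\item the SNRs are i.i.d.\ and nonnegative, with $0<\E\,\snr^2<\infty$.
\end{itemize}
The results concern $t=1$; other values appear only in the proof. Conditioning on $\S$ includes the SNRs. The large-system limit is $L\to\infty$ with $K/L\to\beta\in(0,\infty)$. Logarithms are natural.

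\subsection{Posterior Mean Estimation}

Angle brackets denote expectation given $(\Y,\S)$, so that the individually optimal detector outputs $\sm{X_k}$. The \emph{retrochannel} outputs a fresh sample $\X'$ from the posterior. The single-user counterpart of \eqref{e:ch} is
\begin{equation}\label{e:su}
Z=\sqrt{\snr}\,X+G/\sqrt\eta,\qquad G\sim\mathcal N(0,1),
\end{equation}
with posterior mean $\sm X$, retrochannel output $X'$, mutual information $I(\eta\,\snr)$ and minimum mean-square error $\mmse(\eta\,\snr)$. Put $\Psi(\eta)=\E\,I(\eta\,\snr)$.

A mismatched detector forms its posterior from a postulated input law $Q_X$ and noise variance $\sigma^2>0$. Its single-user counterpart observes \eqref{e:su} but postulates $Q_X$ and noise variance $1/\xi$. In both cases the posterior average is written $\sm{\cdot}_q$, and the retrochannel samples the postulated posterior.

\subsection{Main Results}

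\begin{theorem}\label{t:main}
Let $\Phi(\eta)=\beta\Psi(\eta)+\half(\eta-1-\log\eta)$. The following hold in the large-system limit.

(a) The spectral efficiency $I(\X;\Y|\S)/L$ converges to $\min_{\eta>0}\Phi(\eta)$, both on average and in probability as a function of $\S$. Every minimizer satisfies
\begin{equation}\label{e:fp}
\eta^{-1}=1+\beta\,\E\{\snr\cdot\mmse(\eta\,\snr)\},
\end{equation}
and the minimizer is unique for all but countably many $\beta$.

(b) Suppose that the minimizer $\eta$ is unique. Then the law of $(X_k,X_k',\sm{X_k})$ given $\S$ converges weakly, in probability, to the law of $(X,X',\sm X)$ in \eqref{e:su} with $\snr=\snr_k$. Moreover $I(X_k;\sm{X_k}|\S)\to\Psi(\eta)$, so joint decoding gains $\half(\eta-1-\log\eta)$ per dimension over separate decoding.
\end{theorem}

Minimizing $\Phi$ is the selection rule of \cite{GV}. When there is a tie, that rule does not specify $\eta$.

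For a mismatched detector, \cite[Claim 1]{GV} asserts the convergence of laws in (b), with $(\eta,\xi)$ the solution of
\begin{equation}\label{e:ex}
\eta^{-1}=1+\beta\,\E\{\snr\,(X-\sm X_q)^2\},\qquad
\xi^{-1}=\sigma^2+\beta\,\E\{\snr\,(X'-\sm X_q)^2\}
\end{equation}
that has the least free energy $\mathcal F$. Rearranged, the free energy given there is
\begin{align}
2\beta\mathcal F&=2\beta\mathcal A+\xi-1-\log\xi+\sigma^2\xi+\frac\xi\eta(1-\sigma^2\xi)+\log2\pi,\label{e:fe}\\
\mathcal A&=-\E\log\int e^{\frac\xi2[(Z-\sqrt{\snr}X)^2-(Z-\sqrt{\snr}\,x)^2]}\,Q_X(\dd x).\notag
\end{align}

\begin{proposition}\label{p:no}
Let $P_X=Q_X$ be uniform on $\{\pm1\}$, let the chips be Gaussian, and let $\beta=50$, $\snr_k=\gamma$ and $\sigma^2=1/\gamma$. Then \cite[Claim 1]{GV} is false for all sufficiently large $\gamma$.
\end{proposition}

The next result assumes a probabilistic form of the replica symmetry postulated in \cite{GV}. For two independent retrochannel outputs $\X'$ and $\X''$, let $\Delta_k'=\sqrt{\snr_k}(X_k-X_k')$, and define $\D''$ likewise.

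\begin{proposition}\label{p:rs}
Fix $(Q_X,\sigma)$ and constants $e,v\ge0$. Suppose that, whenever $K/L\to\beta$, the variables $(1+\snr_1)(X_1')^2$ are uniformly integrable and
\[
\D'\cdot\D''/K\to e,\qquad\|\D'\|^2/K\to e+v
\]
in probability. Suppose the same when the receiver ignores two coordinates of $\Y$. Then $\eta=(1+\beta e)^{-1}$ and $\xi=(\sigma^2+\beta v)^{-1}$ solve \eqref{e:ex}, and the unconditional law of $(\snr_k,X_k,X_k',\sm{X_k}_q)$ converges to that of $(\snr,X,X',\sm X_q)$.
\end{proposition}

\section{Communications and Entropy}\label{s:ent}

\subsection{A Note on the Tools}

Besides the basic properties of mutual information, we use three standard facts.

\emph{1) The scalar channel} \cite{GSV,GWSV}. For $\gamma>0$, $I'(\gamma)=\half\mmse(\gamma)\le\half$, and $-\mmse'(\gamma)$ is the mean square of the posterior variance, which is positive. Hence $\Psi$ is strictly increasing, strictly concave and continuously differentiable on $[0,\infty)$, and $2\Psi'(\eta)=\E\{\snr\cdot\mmse(\eta\,\snr)\}$ for $\eta>0$.

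\emph{2) Variance bounds} \cite{BLM}. If $F\in L^2$ is a function of independent blocks, then $\var F\le\sum_j\E\,\var_jF$, where $\var_j$ is the variance over block $j$ (Efron--Stein). Also $\var f(\N)\le\E\|\nabla f(\N)\|^2$ for smooth $f$ (Gaussian Poincar\'e).

\emph{3) The Lindeberg central limit theorem (CLT).} Let $\V_1,\dots,\V_m$ be random vectors, jointly independent of a spreading sequence $\uu$. If $\V_i\cdot\V_j/L\to\Sigma_{ij}$ and $\|\V_i\|_\infty/\sqrt L\to0$ in probability, with $\Sigma$ deterministic, then $(\uu\cdot\V_i)_i$ converges in law to $\mathcal N(0,\Sigma)$. The second condition holds when the coordinates have uniformly bounded fourth moments.

\subsection{One More User}

Throughout, $t>1/2$. Let $p$ be the density of $\Y$ given $\S$, and put
\[
\N'=(\Y-\S\X')/\sqrt t,\qquad\M=\sm{\N}=-\sqrt t\,\nabla\log p(\Y).
\]
Given $(\Y,\S)$, the vectors $\N$ and $\N'$ are i.i.d. In particular, $\N'$ is itself standard Gaussian.

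Add an independent user $0$ with symbol $X_0$ and signature $\s=\sqrt{\snr}\,\uu$. Write $\Y^+=\Y+\s X_0$, $\S^+$ and $p^+$ for the new output, state and density. Define the likelihood ratio
\begin{equation}\label{e:lr}
\Lambda(v)=\frac{p(\Y-v\s)}{p(\Y)}
=\Big\langle\exp\Big[\frac{v\,\s\cdot\N'}{\sqrt t}-\frac{v^2\|\s\|^2}{2t}\Big]\Big\rangle .
\end{equation}
Its mean over $\Y$ is one. The posterior $\pi^+$ of the new symbol given $(\Y^+,\S^+)$ is proportional to $\Lambda(x-X_0)P_X(\dd x)$. Its information density is
\begin{equation}\label{e:id}
\imath=\log p(\Y)-\log p^+(\Y^+)=-\log\int\Lambda(x-X_0)\,P_X(\dd x),
\end{equation}
so that $\E\,\imath=I(X_0;\Y^+|\S^+)$.

\begin{lemma}\label{l:var}
There is a constant $C$, independent of $K$, $L$ and $t$, such that $\E\,\imath^2\le C$ and $\var\log p(\Y)\le CK+L$.
\end{lemma}

\begin{IEEEproof}
Since $\E e^{-\imath}=1$, the negative part of $\imath$ has second moment at most $2$. For the positive part, let $w_j=P_X([j,j+1))$. Restrict the integral in \eqref{e:id} to the interval $[j,j+1)$ containing $X_0$ and apply Jensen's inequality to \eqref{e:lr}:
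\[
\imath\le-\log w_{\lfloor X_0\rfloor}+|\s\cdot\M|/\sqrt t+\|\s\|^2/(2t).
\]
Each term has a bounded second moment. Indeed, $\sum w_j\log^2w_j\le16\sum\sqrt{w_j}$, which is finite by Cauchy--Schwarz because $\sum j^2w_j<\infty$. Also $\E(\s\cdot\M)^2\le\E(\s\cdot\N)^2=\E\,\snr$ and $\E\|\s\|^4\le\E\,\snr^2\,\E S_{11}^4$.

Deleting user $k$ changes $\log p(\Y)$ by that user's information density, and leaves a quantity that does not involve the block $(\snr_k,\uu_k,X_k)$. So $\log p(\Y)\in L^2$ by induction on $K$, and each user contributes at most $C$ to the Efron--Stein sum. By the Poincar\'e inequality, the block $\N$ contributes at most $\E\|\M\|^2\le L$.
\end{IEEEproof}

\subsection{Spectral Efficiency and Output Entropy}

Define
\[
h_L(K/L,t)=-\frac1L\E\log p(\Y)-\half\log(2\pi e),
\]
and extend it piecewise linearly to all loads $b\ge0$. Then $h_L(K/L,1)=I(\X;\Y|\S)/L$ and $h_L(0,t)=\half\log t$. By \eqref{e:id}, the slope in $b$ on $[K/L,(K+1)/L]$ is $\E\,\imath\in[0,\sqrt C]$.

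If $\tilde\N$ is an independent copy of $\N$, then
\[
h_L(K/L,t+\delta)-h_L(K/L,t)=\frac1LI(\tilde\N;\Y+\sqrt\delta\,\tilde\N|\S).
\]
By data processing, this increment is nonincreasing in $t$ and lies in $[0,\half\log(1+\delta/t)]$. Hence $h_L$ is concave in $t$ and uniformly Lipschitz in $(b,t)$.

By the Arzel\`a--Ascoli theorem, every subsequence of $(h_L)$ has a further subsequence that converges locally uniformly. Fix one, with limit $h$. Through Lemma \ref{l:hopf}, $L$ runs along this subsequence or any subsequence of it.

The function $h(b,\cdot)$ is concave and at least $\half\log t$. Together with the bound on the increments, this shows that each of its supergradients at $t$ lies in $(0,1/(2t)]$. Call $(b,t)$ \emph{regular} if $h(b,\cdot)$ is differentiable at $t$.

\section{Proofs Using the Chain Rule}\label{s:prf}

\subsection{Decoupling at Regular Points}

In this subsection $(b,t)$ is regular, $\eta=2\partial_th(b,t)>0$, and $K/L\to b$.

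\begin{lemma}\label{l:ov}
Each of $\N\cdot\N'/L$, $\N\cdot\M/L$ and $\|\M\|^2/L$ converges to $t\eta$ in $L^1$.
\end{lemma}

\begin{IEEEproof}
Fix a small $\epsilon\ne0$. Keep $\S,\X,\N$ and change the noise variance to $t_\epsilon=t/(1+\epsilon)^2$, obtaining an output $\Y_\epsilon$ with density $p_\epsilon$. Since $(\Y_\epsilon-\S\X')/\sqrt{t_\epsilon}=\N'+\epsilon(\N'-\N)$,
\[
\frac{p_\epsilon(\Y_\epsilon)}{p(\Y)}=(1+\epsilon)^L\sm{e^{LW}},\qquad
W=\epsilon\,\frac{\|\N\|^2-\|\N'\|^2}{2L}-\epsilon(1+\epsilon)D,
\]
where $D=\|\N'-\N\|^2/(2L)$ and the bracket averages over $\N'$ only. By Lemma \ref{l:var}, $L^{-1}\log\sm{e^{LW}}$ converges in probability to
\[
c(\epsilon)=h(b,t)-h(b,t_\epsilon)-\log(1+\epsilon)=-\epsilon(1-t\eta)+o(\epsilon).
\]
By Markov's inequality, $W$ exceeds $L^{-1}\log\sm{e^{LW}}+\epsilon^2$ with probability at most $e^{-\epsilon^2L}$. Both $\|\N\|^2/L$ and $\|\N'\|^2/L$ tend to one. Therefore, with probability tending to one,
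\[
-\epsilon(1+\epsilon)D\le c(\epsilon)+2\epsilon^2 .
\]
Letting $\epsilon\to0$ from either side gives $D\to1-t\eta$ in probability, that is, $\N\cdot\N'/L\to t\eta$. The second moments are bounded, so this holds in $L^1$. Conditioning on $(\Y,\S,\N)$ and on $(\Y,\S)$ gives the other two limits.
\end{IEEEproof}

Put $T=\uu\cdot\M/\sqrt t$ and $Z_0=\sqrt{\snr}\,X_0+T/\eta$. This is the hidden Gaussian statistic of \cite{GV}. Let $\pi_z$ denote the posterior of the channel \eqref{e:su} at output $z$.

\begin{lemma}\label{l:dec}
$T$ is independent of $(X_0,\snr)$ and converges in law to $\mathcal N(0,\eta)$. The total variation distance between $\pi^+$ and $\pi_{Z_0}$ tends to zero in probability, and $\E\,\imath\to\Psi(\eta)$.
\end{lemma}

\begin{IEEEproof}
Independence holds by construction. The coordinates of $\N,\N',\M$ have fourth moments at most $3$. By Lemma \ref{l:ov} and the CLT, $(\uu\cdot\N,\uu\cdot\N',\uu\cdot\M)/\sqrt t$ has a centered Gaussian limit with variances $1/t,1/t,\eta$ and all three covariances equal to $\eta$.

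Fix $v$ and the value of $\snr$, and let $\theta=v\sqrt{\snr}$. Put
\[
A=\exp\Big[\frac{\theta\,\uu\cdot\N}{\sqrt t}-\frac{\theta^2\|\uu\|^2}{2t}\Big],\qquad
B(v)=\exp\Big[\theta T-\frac{\theta^2\eta}2\Big],
\]
and define $A'$ in the same way from $\N'$. Given $(\Y,\S,\uu)$, the variables $A$ and $A'$ are independent with mean $\Lambda(v)$. Thus
\begin{equation}\label{e:sec}
\E\{(\Lambda(v)-B(v))^2;\|\uu\|\le2\}=\E\{(A-B(v))(A'-B(v));\|\uu\|\le2\}.
\end{equation}
Given $\uu$, both $\uu\cdot\N$ and $\uu\cdot\N'$ are $\mathcal N(0,\|\uu\|^2)$, and $\uu\cdot\M$ is a conditional mean of the former. So all moments of $A,A',B(v)$ are bounded on $\{\|\uu\|\le2\}$, an event whose probability tends to one. We may therefore pass to the Gaussian limit in \eqref{e:sec}. Each of the four products has limiting mean $e^{\theta^2\eta}$, and \eqref{e:sec} tends to zero.

Now $\E\Lambda(v)=1$ and $B(v)\le e^{T^2/(2\eta)}$. Restrict to $\{\|\uu\|\le2,|T|\le r\}$, apply dominated convergence in $(x,X_0,\snr)$, and let $r\to\infty$. This gives
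\[
\int|\Lambda(x-X_0)-B(x-X_0)|\,P_X(\dd x)\to0\quad\text{in probability}.
\]
Completing the square,
\[
B(x-X_0)=e^{\frac\eta2[(Z_0-\sqrt{\snr}X_0)^2-(Z_0-\sqrt{\snr}\,x)^2]},
\]
which is the likelihood ratio of \eqref{e:su}. Its integral against $P_X$ is a positive continuous function of $(X_0,\snr,T)$, and so is bounded away from zero in probability. Normalizing proves the statement about $\pi^+$. By \eqref{e:id}, $\imath$ converges in law to the information density of \eqref{e:su}. The means converge because $\E\,\imath^2\le C$.
\end{IEEEproof}

\subsection{Free Energy}

\begin{lemma}\label{l:hopf}
For $\beta>0$ and $t>1/2$,
\begin{equation}\label{e:hopf}
h(\beta,t)=\min_{\eta>0}\big[\beta\Psi(\eta)+\half(t\eta-1-\log\eta)\big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
We first check that $h$ is differentiable and satisfies \eqref{e:pde} at every regular point $(b,t)$ with $b>0$. Lemma \ref{l:dec} applies to every sequence with $K/L\to b$. So the slopes of $h_L(\cdot,t)$ are uniformly close to $\Psi(2\partial_th(b,t))$ on a small neighborhood of $b$ when $L$ is large, and this is the value of $\partial_bh(b,t)$. Furthermore, supergradients in $t$ at nearby points tend to $\partial_th(b,t)$, since a limit of supergradients is a supergradient. This gives joint differentiability.

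Now fix $(\beta,t)$. For $0\le b\le\beta$ and $0\le\eta\le1/t$, define
\[
\tau=t+2(\beta-b)\Psi'(\eta),\qquad
H(b,\eta)=h(b,\tau)+(\beta-b)[\Psi(\eta)-\eta\Psi'(\eta)].
\]
The function $m(b)=\min_\eta H(b,\eta)$ is Lipschitz, and $m(\beta)=h(\beta,t)$.

Let $b<\beta$, let $\eta$ attain the minimum, and let $\zeta/2$ be any supergradient of $h(b,\cdot)$ at the corresponding $\tau$. Then $0<\zeta\le1/\tau\le1/t$, and the supergradient inequality gives
\[
0\le H(b,\zeta)-H(b,\eta)\le(\beta-b)\big[\Psi(\zeta)-\Psi(\eta)-(\zeta-\eta)\Psi'(\eta)\big].
\]
Strict concavity of $\Psi$ forces $\zeta=\eta$. Hence $(b,\tau)$ is regular and $2\partial_th(b,\tau)=\eta$. If $b>0$, then \eqref{e:pde} yields $\partial_bH(b,\eta)=0$. Since $H(\cdot,\eta)$ touches $m$ from above at $b$, we have $m'(b)=0$ wherever the derivative exists. So $m$ is constant, and $h(\beta,t)=m(0)$.

Finally, $h(0,\tau)=\half\log\tau\le\half(\eta\tau-1-\log\eta)$ shows that $H(0,\eta)$ is at most the bracket in \eqref{e:hopf}. Equality holds at a minimizer of $H(0,\cdot)$, because there $\eta=2\partial_th(0,\tau)=1/\tau$. The bracket increases for $\eta>1/t$, and \eqref{e:hopf} follows.
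\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:main}(a)]
All subsequential limits equal \eqref{e:hopf}, so $h_L$ converges along the full sequence. Take $t=1$. The mutual information for a given state is $-\E\{\log p(\Y)|\S\}$ up to a constant, so its variance is $O(L)$ by Lemma \ref{l:var}. Equation \eqref{e:fp} says that $\Phi'(\eta)=0$.

For each minimizer $\eta$, the number $\Psi(\eta)$ is a supergradient of the concave function $\beta\mapsto\min\Phi$. As $\Psi$ is strictly increasing, two minimizers produce a corner, and a concave function has at most countably many corners.
\end{IEEEproof}

\subsection{Joint Distribution}

\begin{IEEEproof}[Proof of Theorem \ref{t:main}(b)]
As $t\to1$, the minimizers in \eqref{e:hopf} stay in a compact subset of $(0,\infty)$, so they tend to the unique minimizer $\eta$ of $\Phi$. Half of each is a supergradient of $h(\beta,\cdot)$ at $t$. Hence $(\beta,1)$ is regular, with $2\partial_th=\eta$. Regard user $k$ as user $0$, added to the other $K-1$, and apply Lemma \ref{l:dec}. It remains to condition on the state.

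Let $\phi$ be a bounded Lipschitz function on $\mathbb R^3$, and let $\kappa$ clip its argument to $[-r,r]$. Replacing the posterior mean of $X_0$ by that of $\kappa(X_0)$ costs at most $\E|X_0-\kappa(X_0)|$ in $L^1$, in the multiuser and single-user systems alike. This vanishes as $r\to\infty$. After this replacement, Lemma \ref{l:dec} lets us replace $\pi^+$ by $\pi_{Z_0}$. So it suffices to show that $\E\{g|\S^+\}\to\bar g$ in probability, where
\[
g=\int\phi\Big(X_0,x,\int\kappa\,\dd\pi_{Z_0}\Big)\pi_{Z_0}(\dd x)
\]
is a bounded continuous function of $(X_0,\snr,T)$, and $\bar g$ is its mean given $\snr$ when $T\sim\mathcal N(0,\eta)$.

Use the channel a second time, with the same state and fresh symbols and noise, and mark the new quantities with a tilde. The matrix $\Sigma=\E\{\M\M^\top|\S\}$ satisfies $0\preceq\Sigma\preceq\E\,\N\N^\top=\boldsymbol I$. Hence $\E(\M\cdot\tilde\M)^2=\E\operatorname{tr}\Sigma^2\le L$. By the CLT, $T$ and $\tilde T$ are asymptotically independent, so
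\[
\E\big(\E\{g|\S^+\}-\bar g\big)^2=\E\{(g-\bar g)(\tilde g-\bar g)\}\to0 .
\]

Data processing and Lemma \ref{l:dec} give $\limsup I(X_k;\sm{X_k}|\S)\le\Psi(\eta)$. Every subsequence has a further one along which the conditional laws converge almost surely. Weak lower semicontinuity of mutual information and Fatou's lemma then give $\liminf I(X_k;\sm{X_k}|\S)\ge I(X;\sm X|\snr)$. This equals $\Psi(\eta)$, because for $\snr>0$ the estimate $\sm X$ is strictly increasing in $Z$: its derivative is $\eta\sqrt{\snr}$ times the posterior variance. Separate decoding thus achieves $\beta\Psi(\eta)$, and the gain follows from (a).
\end{IEEEproof}

\section{Mismatched Detectors}\label{s:mis}

In this section $t=1$, and primes denote samples from the postulated posterior.

\subsection{A Counterexample}

Tanaka \cite{Tanaka} already cautioned that replica-symmetric solutions have a limited range of validity. In the example below the detector is almost always right, but the free energy selects a solution that predicts otherwise.

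\begin{IEEEproof}[Proof of Proposition \ref{p:no}]
Let $\gamma\ge1$.

\emph{The true error probability.} Compared with the transmitted vector, each $\x$ with $\|\Y-\S\x\|^2>\|\N\|^2+2K$ has posterior weight at most $e^{-K}$. These vectors have total mass at most $(2/e)^K$. So $\|\S(\X-\X')\|\le12\sqrt L$ with probability tending to one.

Given $\X$, let $\x$ differ from it in at least $\delta K$ places. Then $\S(\X-\x)$ has i.i.d.\ Gaussian entries of variance at least $\gamma\delta$. By the Chernoff bound, its norm is at most $12\sqrt L$ with probability at most $e^{72L}(1+\gamma\delta)^{-L/2}$. For large $\gamma$ this is $o(2^{-K})$. By the union bound and the symmetry of the users,
\begin{equation}\label{e:err}
\lim_{\gamma\to\infty}\limsup_{L\to\infty}\Prob(X_k'\ne X_k)=0 .
\end{equation}

\emph{A solution with small free energy.} Put $\rho=\gamma\eta$, $\lambda=\gamma\xi$ and $U=1+G/\sqrt\rho$. Then $\mathcal A=\log2-\E\log(1+e^{-2\lambda U})$, and \eqref{e:ex} reads
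\begin{equation}\label{e:bin}
\rho=(\gamma^{-1}+50\,\mathcal E)^{-1},\qquad\lambda=(\gamma^{-2}+50\,\mathcal V)^{-1},
\end{equation}
where $\mathcal E=\E(1-\tanh\lambda U)^2\le4$ and $\mathcal V=\E\operatorname{sech}^2\lambda U\le1$. On the rectangle $[1/201,\gamma]\times[1/51,1/25]$ we have $\mathcal V\ge1-\lambda^2(1+1/\rho)>1/2$. So the right sides of \eqref{e:bin} map the rectangle continuously into itself, and Brouwer's theorem gives a solution there. Since $\mathcal A\le\log2$, \eqref{e:fe} shows that this solution, and hence the selected one, has
\begin{equation}\label{e:low}
2\beta\mathcal F\le\log\gamma+O(1).
\end{equation}

\emph{The contradiction.} Suppose that the claim holds along a sequence $\gamma\to\infty$. By \eqref{e:err}, the selected solutions satisfy $\E(1+e^{2\lambda U})^{-1}\to0$. Considering the events $U\le0$ and $U\le1$ shows that $\rho\to\infty$ and $\lambda\to\infty$. On $(-\infty,1/2]$, $U$ has density at most $\sqrt\rho\,e^{-\rho/8}$ and mass at most $e^{-\rho/8}$. Splitting at $U=1/2$ and using $\rho\le\gamma$,
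\[
\lambda\mathcal V\le4\lambda e^{-\lambda}+2\sqrt\rho\,e^{-\rho/8},\qquad
\rho\,\mathcal E\le4\gamma e^{-2\lambda}+4\rho e^{-\rho/8}.
\]
By \eqref{e:bin}, the first bound gives $\lambda\sim\gamma^2$, and then the second gives $\rho\sim\gamma$. Consequently $\mathcal A\ge-2\lambda\,\E\max(-U,0)\to0$. As $\sigma^2\xi\le1$, we obtain $2\beta\mathcal F\ge\xi-1-\log\xi-o(1)\sim\gamma$, which contradicts \eqref{e:low}.
\end{IEEEproof}

\subsection{Decoupling Under Replica Symmetry}

This is a cavity argument in the manner of \cite{Talagrand}; for related results under mismatch see \cite{BCPS,SS}. We use the standard fact that random probability measures converge in distribution if, for every $m$, the joint laws of $m$ conditionally independent samples from them converge.

\begin{IEEEproof}[Proof of Proposition \ref{p:rs}]
\emph{Two more chips.} Let $\boldsymbol R=\Y-\S\X'$, and first let the receiver ignore $Y_1$ and $Y_2$. For $n=1,2$,
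\[
R_n=N_n+L^{-1/2}\sum_kS_{nk}\Delta_k',
\]
and the chips and noise in these two rows are independent of the errors $\D',\D'',\dots$. Uniform integrability gives $\|\D'\|_\infty/\sqrt K\to0$ in probability. By the CLT, the posterior law of $(R_1,R_2)$ converges in distribution to $\bigotimes_n\mathcal N(G_n/\sqrt\eta,\beta v)$, where $G_1,G_2$ are independent standard Gaussians. Also $\E R_n^2\to1+\beta(e+v)$, the second moment of the limit, so $R_1^2+R_2^2$ is uniformly integrable.

Restoring $Y_1$ and $Y_2$ reweights this law by $\exp[-(R_1^2+R_2^2)/(2\sigma^2)]$. The weight is positive, bounded and continuous, so the limit becomes
\[
\textstyle\bigotimes_n\mathcal N\big(\sigma^2\xi G_n/\sqrt\eta,\ \sigma^2(1-\sigma^2\xi)\big).
\]
The reweighting makes $R_1^2+R_2^2$ stochastically smaller, so uniform integrability persists. The $L$ rows are exchangeable, and any two of them are asymptotically independent. For the samples $\V',\V''$ of $\boldsymbol R/\sigma^2$, truncation and Chebyshev's inequality now give, in probability,
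\begin{equation}\label{e:res}
\V'\cdot\V''/L\to\xi^2/\eta,\qquad\|\V'\|^2/L\to\xi^2/\eta+\sigma^{-2}-\xi,\qquad\|\V'\|_\infty/\sqrt L\to0 .
\end{equation}

\emph{One more user.} Let $q$ be the postulated density of $\Y$ given $\S$. As in \eqref{e:lr}, put
\[
\Lambda_q(\theta)=\frac{q(\Y-\theta\uu)}{q(\Y)}=e^{-\theta^2\|\uu\|^2/(2\sigma^2)}\sm{e^{\theta\uu\cdot\V'}}_q .
\]
By \eqref{e:res} and the CLT, the posterior law of $\uu\cdot\V'$ converges in distribution to $\mathcal N(\xi G/\sqrt\eta,\sigma^{-2}-\xi)$.

To control its exponential moments, note that $\E(\uu\cdot\V')^2$ is bounded. By Jensen's inequality, $1/\Lambda_q(-\theta)=q(\Y)/q(\Y+\theta\uu)$ is therefore tight. Given $\uu$, shifting $\N$ by $-\theta\uu$ changes its law by a density with second moment $e^{\theta^2\|\uu\|^2}$, so the shift preserves tightness. Hence $\Lambda_q(\theta)$ is tight for every $\theta$. Weak convergence with bounded exponential moments implies locally uniform convergence of moment generating functions. Thus $\Lambda_q$ converges in distribution, locally uniformly in $\theta$, to $\exp[\theta\xi G/\sqrt\eta-\theta^2\xi/2]$.

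The postulated posterior of user $0$ is proportional to $\Lambda_q(\sqrt{\snr}(x-X_0))\,Q_X(\dd x)$. With the limit in place of $\Lambda_q$, this is the postulated single-user posterior at $Z=\sqrt{\snr}\,X_0+G/\sqrt\eta$. So, conditioned on any large interval $[-r,r]$, the former converges in distribution to the latter, jointly with $(X_0,\snr)$. The assumed uniform integrability lets $r\to\infty$, and gives convergence of the posterior means and of the second moments below. By the symmetry of the users,
\begin{align*}
e&=\lim\E\{\snr\,(X_0-X_0')(X_0-X_0'')\}=\E\{\snr\,(X-\sm X_q)^2\},\\
v&=\lim\half\E\{\snr\,(X_0'-X_0'')^2\}=\E\{\snr\,(X'-\sm X_q)^2\}.
\end{align*}
These are the equations \eqref{e:ex}.
\end{IEEEproof}

\section{Conclusion}

For the matched detector on the real-valued channel, the multiuser efficiency is twice the derivative of the limiting output entropy in the noise variance, wherever that derivative exists. Through the chain rule, this one fact yields the spectral efficiency, the fixed-point equation and the rule for choosing among its solutions.

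Under mismatch, the equations follow from replica symmetry and uniform integrability, but choosing the solution of least free energy can give the wrong answer. We have not determined which mismatched detectors are replica symmetric, and we have not treated the complex-valued extension in \cite{GV}.

\end{document}
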